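\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\X}{\ensuremath{\mathcal X}}
\newcommand{\Y}{\ensuremath{\mathcal Y}}
\newcommand{\dR}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Tm}{T_{\mathrm{MSD}}}

\begin{document}
\title{No Free Lunch Beyond Steepest Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\renewcommand{\theenumi}{\alph{enumi}}
\renewcommand{\labelenumi}{(\alph{enumi})}

\begin{abstract}
By the non-uniform No-Free-Lunch-theorem (NFL-theorem), no algorithm
beats random search when the probability of a target function depends
only on its histogram of cost-values. We determine what happens, for
injective functions, when the probability may also depend in an
arbitrary way on the set of local minima. The neighborhood relation is
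arbitrary as well. First, if there are $k$ local minima on average,
then multistart steepest descent reaches the global optimum after at
most $k$ descents on average. This bound can be attained, and it is
always tight up to a factor that depends only on the neighborhood size.
Second, descents are short with high probability. Hence, averaged over
all injective functions on $\{0,1\}^\ell$ with at most $k$ local
minima, the optimum is found in $O(k\ell^4)$ evaluations. Third, and
most importantly, no algorithm can do much better. If any black-box
algorithm, even one that knows the distribution, finds the optimum
within $q$ evaluations with probability $\alpha$, then
$\lceil 4q/\varepsilon^2\rceil$ descents find it with probability at
least $\alpha-\varepsilon$.
\end{abstract}

\section{Introduction}

A general-purpose search heuristic learns about a target function
$f:\X\to\Y$ only by evaluating it. The No-Free-Lunch-theorems
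(NFL-theorems) describe when this information is useless: all
non-repeating algorithms perform alike if the distribution of $f$ is
invariant under permutations of the finite search space $\X$, and only
then \cite{wolpert,schumacher,igel,streeter}. Igel and Toussaint
\cite{igel} argued that realistic problem classes lack this invariance,
because they obey constraints formulated in terms of a neighborhood
relation. One of their two examples is a bound on the number of local
minima, a common measure of difficulty \cite{whitley99}. As they point
out, this establishes only the possibility of an advantage. It does not
say how large the advantage is or which algorithm obtains it.

In the worst case, few local minima are of little help. On
$\{0,1\}^\ell$, every algorithm needs $2^{\ell/2-o(\ell)}$ evaluations
for some functions with a single local minimum \cite{aldous}. Positive
results are of several kinds. Particular algorithms beat random search
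under assumptions on threshold crossings or on the cost-values of
neighbors \cite{christensen,whitleyrowe,wallacealeti,wallace}. Tovey
\cite{tovey85,tovey86} bounded the mean time to reach a \emph{local}
optimum for several distributions of orderings of the hypercube.
Restarts have been analyzed under assumptions on the sizes of the
basins of attraction \cite{garnier} and for specific problem generators
\cite{lobo}. In NK landscapes, better optima are observed to have
larger basins \cite{ochoa}, see also \cite{franke}. Orderings of graphs
with few or with prescribed local optima have been studied in
probability and combinatorics \cite{burdzy,diaz}. To our knowledge, no
earlier result bounds the mean time to the \emph{global} optimum in
terms of the number of local minima for general neighborhoods, or
identifies a nearly optimal algorithm for such classes.

We consider all distributions of injective functions that depend only
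on the histogram and on the set of local minima, and we ask three
questions. How often must steepest descent be restarted to find a
desirable solution? How many evaluations does one descent take? And can
any other method, such as an evolutionary algorithm, simulated
annealing, or the Bayes-optimal strategy for the distribution, be
substantially faster? Sections \ref{restart:sec} to \ref{nfl:sec}
answer these questions in turn. The main result is theorem
\ref{main:thm}, which gives a negative answer to the last one. We begin
with the formal setting and two lemmas.

\section{Preliminaries}\label{prem:sec}

Let $\X$ have $N\ge2$ points and let $\Y$ be a finite, totally ordered
set of cost-values. Smaller values are better. An \emph{algorithm} is a
deterministic or stochastic non-repeating black-box search algorithm.
It chooses each new point as a function of the previously evaluated
points, their cost-values, and random bits that are independent of $f$.
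We write $T_a$ for the number of evaluations of algorithm $a$ up to and
including that of the optimum. The \emph{histogram} of $f$ is
$h_f(y)=|f^{-1}(y)|$, and $p(f)$ is the probability that $f$ is the
target function.

\begin{theorem}[non-uniform NFL-theorem \protect\cite{igel}]\label{nfl:thm}
All algorithms induce the same distribution on the sequence of observed
cost-values iff $h_f=h_g$ implies $p(f)=p(g)$.
\end{theorem}

In particular, for a uniformly random bijection onto a fixed set of
values, $T_a$ is uniform on $\{1,\dots,N\}$. One of the $n$ best points
is then found after $(N+1)/(n+1)$ evaluations on average,
cf.~\cite{igel}.

A neighborhood relation is regarded as a simple undirected graph on
$\X$. Let $\Gamma(x)$ be the set of neighbors of $x$, let
$\Gamma[x]=\Gamma(x)\cup\{x\}$, and let $\Delta=\max_x|\Gamma(x)|$. A
\emph{local minimum} is a point that is strictly better than all its
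neighbors. The set of local minima of $f$ is denoted by $L(f)$. No two
of its points are neighbors.

\begin{definition}\label{mu:def}
A distribution $p$ on the injective functions $\X\to\Y$ is
\emph{minima-uniform} if
\begin{equation}
h_f=h_g\ \wedge\ L(f)=L(g)\quad\Rightarrow\quad p(f)=p(g)\enspace.
\end{equation}
\end{definition}

\begin{example}
The uniform distribution on all injective functions with at most $k$
local minima is minima-uniform. So is the uniform distribution on those
with exactly $k$ local minima, or on those whose local minima lie in a
given region or close to each other. Every mixture of such distributions
is minima-uniform. If no two points are neighbors, then $L(f)=\X$, and
definition \ref{mu:def} reduces to the condition of theorem
\ref{nfl:thm}.
\end{example}

Some restriction on ties is needed if local minima are to measure
difficulty, since a needle in a flat haystack has only one of them.

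For injective $f$, let $\sigma_f(x)$ be the best point of $\Gamma[x]$.
The \emph{descent} from $x$ is the sequence
$x,\sigma_f(x),\sigma_f^2(x),\dots$, which ends on reaching $L(f)$.
\emph{Multistart steepest descent} (MSD) performs descents from
independent, uniformly random starting points. In each descent it
evaluates the starting point and then all neighbors of each visited
point. Known values are looked up, so MSD is non-repeating and
$\Tm\le N$. It has no parameters and does not use $p$.

Let $U_n=U_n(f)$ be the set of points whose descent ends in one of the
$n$ best points. Let $R_n$ be the index of the first descent of MSD
that starts in $U_n$. Given $f$, it is geometrically distributed, so
\begin{equation}\label{geom:eq}
\E\{R_n\}=\E\{N/|U_n|\}\enspace.
\end{equation}
The set $U_1$ is the basin of attraction of the optimum. We abbreviate
$R=R_1$.

An \emph{ordering} of a finite set $W$ is a bijection
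$W\to\{1,\dots,|W|\}$. Every injective function induces an ordering,
which determines its local minima and descents. Let $F_L$ be the set of
orderings $f$ of $\X$ with $L(f)=L$. After conditioning on $h_f$ and
$L(f)$ and renaming the cost-values, a minima-uniform distribution
becomes the uniform distribution on some non-empty $F_L$. The
inequalities in theorems \ref{restart:thm}, \ref{length:thm}, and
\ref{main:thm} are linear in $p$. \emph{In their proofs we therefore fix
$L$ and let $f$ be uniform on $F_L$.}

We count orderings by measuring sets of real-valued functions. In such
computations the non-injective functions form a null set and are
ignored. A change of values \emph{preserves $L$} if afterwards every
point of $L$ is strictly better than all its neighbors and every other
point has a strictly better neighbor.

Our basic operation adds a constant to all values in a basin. This
generally changes the basins. Nevertheless, it can be undone. For
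$S\supseteq L(g)$, let $e_{g,S}(x)$ be the first point of the descent
from $x$ that lies in $S$.

\begin{lemma}[shifting]\label{shift:lem}
Fix $S\subseteq\X$ and $c:S\to\dR$. On the set of injective functions
$g:\X\to\dR$ with $L(g)\subseteq S$, the map
$g\mapsto g+c\circ e_{g,S}$ is one-to-one.
\end{lemma}
\begin{proof}
Let $g_1$ and $g_2$ have the same image. Put $e_i=e_{g_i,S}$ and
$Z=\{x: e_1(x)\ne e_2(x)\}$. Outside $Z$ the two functions agree.
Suppose $Z\neq\emptyset$, and choose $x\in Z$ and $i\in\{1,2\}$ with
$g_i(x)$ minimal, say $i=1$. As $x\notin S$, it is a local minimum of
neither function. So $u_1=\sigma_{g_1}(x)$ and $u_2=\sigma_{g_2}(x)$
are neighbors of $x$. From $g_1(u_1)<g_1(x)$ we get $u_1\notin Z$. Then
\[
g_2(u_2)\le g_2(u_1)=g_1(u_1)<g_1(x)\enspace,
\]
and so $u_2\notin Z$. Hence $g_1(u_2)=g_2(u_2)\le g_1(u_1)$, which
forces $u_2=u_1$. It follows that $e_1(x)=e_1(u_1)=e_2(u_2)=e_2(x)$, a
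contradiction.\qed
\end{proof}

The second lemma turns such injections into inequalities. Let $W$ have
$M$ points, let $1\le n\le M$, and write $(M)_n=M(M-1)\cdots(M-n+1)$.
Call an injective $g:W\to\dR$ \emph{normalized} if its $n$ best points
$a_1,\dots,a_n$ have the values $g(a_i)=i-n$. For a set $U\subseteq W$
containing these points and a vector $s$ with $0<s_1<\dots<s_n$, the
\emph{raised function} is
\begin{equation}
g^{U,s}(x)=\begin{cases}
s_i & \text{if } x=a_i\enspace,\\
g(x)+s_n & \text{if } x\in U\setminus\{a_1,\dots,a_n\}\enspace,\\
g(x) & \text{if } x\notin U\enspace.
\end{cases}
\end{equation}
It is positive, and it orders $U$ in the same way as $g$ does.

\begin{lemma}[raising]\label{raise:lem}
Let $P$ and $Q$ be sets of orderings of $W$. To each $\pi\in P$ assign
a set $U_\pi\subseteq W$ containing its $n$ best points. Consider the
map $(g,s)\mapsto g^{U_\pi,s}$, where $g$ ranges over the normalized
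functions whose ordering $\pi$ lies in $P$. If this map is one-to-one
and every injective function in its image has its ordering in $Q$, then
\begin{equation}
\sum_{\pi\in P}\frac{(M)_n}{(|U_\pi|)_n}\le|Q|\enspace.
\end{equation}
\end{lemma}
\begin{proof}
Give $(0,\infty)^W$ the \emph{exponential measure}, under which the
values are independent standard exponential variables. Each ordering
has measure $1/M!$. Fix $\pi\in P$ and put $u=|U_\pi|$. A normalized
$g$ with ordering $\pi$ is specified by the vector $y$ of its $M-n$
positive values, which ranges over a set of exponential measure
$1/(M-n)!$. The map $(y,s)\mapsto g^{U_\pi,s}$ is linear and triangular
with unit diagonal. With $s_0=0$, the values of the raised function sum
to
\[
\sum_x y(x)+\sum_{i=1}^n s_i+(u-n)s_n
=\sum_x y(x)+\sum_{i=1}^n(u-i+1)(s_i-s_{i-1})\enspace.
\]
Integrating over $y$ and the increments $s_i-s_{i-1}>0$ shows that the
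image belonging to $\pi$ has measure $1/((M-n)!\,(u)_n)$. These images
are disjoint, and their union has measure at most $|Q|/M!$.\qed
\end{proof}

\section{Number of Descents to Reach a Desirable Solution}\label{restart:sec}

A function with $k$ local minima has $k$ basins. If they were of equal
size, MSD would need $k$ descents on average. But the basins can be very
unequal, and by (\ref{geom:eq}) even rare functions whose optimum has a
tiny basin could dominate the mean. Does the number of local minima
nevertheless control the effort?

\begin{theorem}\label{restart:thm}
For any neighborhood relation and any minima-uniform distribution with
$k=\E\{|L(f)|\}$,
\begin{equation}\label{restart:eq}
\frac{k}{2(\Delta+1)^2}\le\E\{R\}\le k\enspace.
\end{equation}
Moreover, $\E\{R_n\}\le 1+\mathrm e\,k/n$ for all $n\in\{1,\dots,N\}$.
\end{theorem}
\begin{proof}
Let $f$ be uniform on $F_L$, so that $k=|L|$.

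\smallskip\noindent\emph{Upper bounds.} We show that
\begin{equation}\label{moment:eq}
\E\left\{\frac{(N)_n}{(|U_n|)_n}\right\}\le\sum_{j=1}^n\binom kj\enspace.
\end{equation}
Fix $J\subseteq L$ with $1\le|J|\le n$. Let $P_J$ consist of those
$\pi\in F_L$ for which $J$ is the set of local minima among the $n$ best
points. The sets $P_J$ partition $F_L$. It thus suffices to verify the
hypotheses of lemma \ref{raise:lem} for $W=\X$, $P=P_J$, $Q=F_L$, and
$U_\pi=U_n(\pi)$.

Let $g$ be normalized with ordering in $P_J$ and with best points
$A=\{a_1,\dots,a_n\}$. Put $U=U_n(g)$ and $g'=g^{U,s}$. The set $U$
consists of the points whose descent ends in $J$. Both $U$ and its
complement are closed under $\sigma_g$. If $x\in\Gamma[a_i]$, then
$g(\sigma_g(x))\le g(a_i)$ and so $\sigma_g(x)\in A$. Therefore
\begin{equation}\label{nb:eq}
\Gamma[a_i]\subseteq U\qquad(i=1,\dots,n)\enspace.
\end{equation}
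Raising keeps the order within $U$ and within its complement. So every
$x\notin L$ remains worse than $\sigma_g(x)$, and by (\ref{nb:eq}) the
points of $J$ remain local minima. The points of $L\setminus J$ keep
their values, and no value decreases. Thus $L$ is preserved.

To recover $(g,s)$ from $g'$, suppose that $a_1,\dots,a_{i-1}$ are
known, and consider
\[
C_i=\bigl(J\cup\Gamma(a_1)\cup\dots\cup\Gamma(a_{i-1})\bigr)
\setminus\{a_1,\dots,a_{i-1}\}\enspace.
\]
We have $a_i\in C_i$, because $a_i$ is a local minimum or has a better
neighbor. Also $C_i\subseteq U$ by (\ref{nb:eq}). Hence $a_i$ is the
best point of $C_i$ under $g'$. This determines all $a_i$ and
$s_i=g'(a_i)$. Replacing each value $g'(a_i)$ by $i-n+s_n$ yields
$g+s_n\ind_U$. This function determines $g$ by lemma \ref{shift:lem},
applied with $S=L$ and $c=s_n\ind_J$. So (\ref{moment:eq}) holds.

For $n=1$, inequality (\ref{moment:eq}) reads $\E\{R\}\le k$. In general,
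$(N/u)^n\le(N)_n/(u)_n$ for $n\le u\le N$. By Jensen's inequality,
$\E\{R_n\}$ is at most the $n$-th root of the right-hand side of
(\ref{moment:eq}). This root is at most $\mathrm e\,k/n$ if $n\le k$,
and at most $2^{k/n}\le1+k/n$ if $n>k$.

\smallskip\noindent\emph{Lower bound.} Let $g$ be drawn from the
exponential measure on $(0,\infty)^\X$ conditioned on the set
$\Omega=\{g:L(g)=L\}$. Its ordering is uniform on $F_L$. Put
$S=\bigcup_{\rho\in L}\Gamma[\rho]$ and
$G=\sum_{x\in\X}g(e_{g,S}(x))$. We first claim that
\begin{equation}\label{G:eq}
\E\{G\}\le|S|\le(\Delta+1)k\enspace.
\end{equation}
For $0<\varepsilon<1$, map $g$ to the positive function
$g-\varepsilon\,g\circ e_{g,S}$. The values on $S$ are multiplied by
$1-\varepsilon$, and each $x\notin S$ is shifted by the same amount as
$\sigma_g(x)$. So $L$ is preserved. The image determines $g$ on $S$,
and then all of $g$ by lemma \ref{shift:lem}. For a fixed ordering of
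$g$, the map is linear with determinant $(1-\varepsilon)^{|S|}$, and it
lowers the sum of all values by $\varepsilon G$. Comparing the measure
of the image with that of $\Omega$ gives
$(1-\varepsilon)^{|S|}\,\E\{\mathrm e^{\varepsilon G}\}\le1$. By Jensen's
inequality, $\varepsilon\,\E\{G\}\le-|S|\ln(1-\varepsilon)$, and
$\varepsilon\to0$ proves (\ref{G:eq}).

For $\rho\in L$, let $b_\rho=\min_{x\in\Gamma(\rho)}g(x)$, with
$b_\rho=\infty$ if $\rho$ has no neighbor. Let $V_\rho$ be the set of
points whose descent meets $\Gamma[\rho]$. This is the basin that
$\rho$ would have if it were made the optimum, and it does not depend on
$g(\rho)$. Let $Q_\rho$ be the set of orderings of
$\X\setminus\{\rho\}$ that give an element of $F_L$ when $\rho$ is
placed first. Then $g\in\Omega$ iff $g$ induces an ordering in $Q_\rho$
and $g(\rho)<b_\rho$. Put $\xi_\rho=(1-\mathrm e^{-b_\rho})|V_\rho|$.
Integrating first over $g(\rho)$, we obtain
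\[
\E\Bigl\{\frac1{\xi_\rho}\Bigr\}
=\frac{N!}{|F_L|}\sum_{\pi\in Q_\rho}\frac1{(N-1)!\,|V_\rho(\pi)|}
=\E\Bigl\{\ind_{\{\rho\text{ is optimal}\}}\frac N{|U_1|}\Bigr\}\enspace.
\]
Summation over $\rho$ and the Cauchy--Schwarz inequality yield
\begin{equation}\label{cs:eq}
\E\{R\}=\sum_{\rho\in L}\E\{1/\xi_\rho\}
\ge k^2\Big/\sum_{\rho\in L}\E\{\xi_\rho\}\enspace.
\end{equation}
Let $L'$ be the set of points of $L$ that have a neighbor. We have
$\xi_\rho=1$ for $\rho\in L\setminus L'$ and
$\xi_\rho\le1+b_\rho(|V_\rho|-1)$ for $\rho\in L'$. Given all other
values, $g(\rho)$ has a decreasing density on $(0,b_\rho)$, so the
conditional mean of $b_\rho-g(\rho)$ is at least $b_\rho/2$. Hence
\begin{equation}\label{xi:eq}
\sum_{\rho\in L}\E\{\xi_\rho\}\le k+2\,\E\Bigl\{\sum_{x\in\X}\
\sum_{\rho\in L':\,x\in V_\rho\setminus\{\rho\}}
\bigl(b_\rho-g(\rho)\bigr)\Bigr\}\enspace.
\end{equation}
Fix $x$ and let $v_0,\dots,v_m$ be its descent. Every $\rho$ in the
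inner sum is a neighbor of some $v_i$ with $i<m$. Then $v_i\in S$ and
\[
g(v_{i+1})\le g(\rho)<b_\rho\le g(v_i)\enspace.
\]
Each $v_i$ accounts for at most $\Delta$ such $\rho$. Telescoping along
the descent from its first point in $S$ bounds the inner sum by
$\Delta\,g(e_{g,S}(x))$. By (\ref{G:eq}), the right-hand side of
(\ref{xi:eq}) is at most $k+2\Delta(\Delta+1)k\le2(\Delta+1)^2k$.
Together with (\ref{cs:eq}), this is the lower bound.\qed
\end{proof}

Thus, when effort is counted in descents, the number of local minima
takes the place of $N$ in the NFL value $(N+1)/(n+1)$. Jensen's
inequality also gives $\E\{|U_1|\}\ge N/k$. So on every $F_L$ the
optimum has, in the mean, a basin of at least average size.

\begin{example}\label{equal:ex}
Let the graph have $k$ components of sizes $N_1,\dots,N_k$, and let $L$
contain one point of each. Membership in $F_L$ depends only on the
orderings within the components, so the optimum lies in component $i$
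with probability $N_i/N$. Then $\E\{R\}=\sum_i(N_i/N)(N/N_i)=k$,
whatever the sizes are. On the other hand, let $L$ be the set of points
of even parity in the hypercube $\{0,1\}^\ell$. Then $|U_1|=\ell+1$ and
$\E\{R\}=2k/(\ell+1)$. So the lower bound must depend on $\Delta$.
\end{example}

\begin{example}
It matters that the descent is steepest. Let a connected graph have two
leaves $x,y$ with a common neighbor $z$, and let $L=\{x,y\}$. Consider
the rule that accepts the first improving neighbor and, at $z$, tries
$x$ first. It reaches $y$ only when started there. As $y$ is optimal
with probability $1/2$, it needs at least $N/2$ starts on average,
although $k=2$.
\end{example}

\section{Cost of a Single Descent}\label{length:sec}

A single descent can be exponentially long in the dimension of the
search space. We now show that this is rare for every choice of $L$.
Suppose that the graph is connected with diameter $D$, write $\lg$ for
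the binary logarithm, and put
\begin{equation}\label{K:eq}
K=71\,\Delta\,(D+\Delta)\lg^2N\enspace.
\end{equation}
For the hypercube $\{0,1\}^\ell$ we have $K=142\,\ell^4$. For
permutations of $\ell$ objects with the transposition neighborhood, $K$
is also polynomial in $\ell$.

\begin{theorem}\label{length:thm}
For any connected neighborhood relation and any minima-uniform
distribution, with probability at least $1-1/N$ every descent requires
at most $K$ evaluations.
\end{theorem}

The proof stretches the values along a slowly falling piece of a
descent, which gains volume. The lower end of the piece is then
reconnected to $L$ by a short path of very good values. A comparison
with orderings that give the extreme values to a short path was used for
ladder graphs in \cite{burdzy}.

\begin{proof}
Let $g$ be uniform on $\Omega=\{g\in(0,1)^\X:L(g)=L\}$. Its ordering is
uniform on $F_L$. Put $\delta=N^{-3}$ and
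$m=\lfloor10(D+\Delta)\lg N\rfloor$. The sorted values of independent
uniform variables are independent of their ordering, so
$\Prob\{\min g<\delta\}\le N\delta=N^{-2}$. The interval $[\delta,1]$ is
covered by the \emph{windows} $(2t,3t]$ with $3t=(2/3)^j\ge\delta$,
$j=0,1,\dots$\,. There are at most $7\lg N$ of them.

Fix a window and two points $x,z$. Let $\mathcal E\subseteq\Omega$ be the
event that $\min g\ge\delta$ and that the descent from $x$ begins with
$m+1$ distinct points $x=v_0,\dots,v_m=z$ whose values all lie in the
window. We modify $g\in\mathcal E$ in two steps.

First, let $A$ consist of $v_0,\dots,v_m$ and all points of $L$ that are
neighbors of one of $v_0,\dots,v_{m-1}$. If $\rho\in L$ is a neighbor of
$v_i$ with $i<m$, then $g(v_{i+1})\le g(\rho)<g(v_i)$. So all values on
$A$ lie in the window. The increasing map $\varphi(\tau)=2\tau-3t$
satisfies $t<\varphi(\tau)\le\tau$ on the window. Let $g_1$ equal
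$\varphi\circ g$ on $A$ and $g$ elsewhere. For $i<m$, the point
$v_{i+1}$ is still the unique best point of $\Gamma[v_i]$ under $g_1$.
Hence $g_1$ determines $v_0,\dots,v_m$, then $A$, and then $g$.

Second, take a shortest path $z=z_0,\dots,z_d$ from $z$ to $L$, chosen
independently of $g$. Let $Z$ consist of its points and all their
neighbors in $L$. Only $z_{d-1}$ can have such neighbors, so
$|Z|\le D+\Delta$. Every point of $L$ with a neighbor in $Z$ belongs to
$Z$. Fix an ordering of $Z$ that begins with $Z\cap L$ and continues
with $z_{d-1},\dots,z_0$. Let $C$ be the set of vectors in
$(0,\delta/3)^Z$ with this ordering. Then
\[
\vol C=\frac{(\delta/3)^{|Z|}}{|Z|!}\ge(3N^4)^{-|Z|}
\ge N^{-6(D+\Delta)}\enspace.
\]
For $y\in C$, let $g_2$ equal $y$ on $Z$ and $g_1$ elsewhere. We have
$g_2\le g$. As $t\ge\delta/3$, the points of $Z$ are better under $g_2$
than all other points.

The passage from $g$ to $g_2$ preserves $L$:
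\begin{enumerate}
\item A point of $Z\cap L$ is better than all points outside $L$. A
point of $Z\setminus L$ is some $z_i$ with $i<d$ and is worse than
$z_{i+1}$.
\item A point of $A\setminus(Z\cup L)$ is some $v_i$ with $i<m$. It is
worse than $v_{i+1}$, whether or not the latter lies in $Z$. A point
outside $A\cup Z\cup L$ keeps its value and hence its better neighbors.
\item A point $\rho\in L\setminus Z$ has no neighbor in $Z$. If
$\rho\in A$, it remains a local minimum, because $\varphi$ is increasing
and does not increase any value in the window. If $\rho\notin A$, then
no value on $\Gamma[\rho]$ has changed.
\end{enumerate}
Thus, up to a null set, $(g,y)\mapsto(g_2,g_1|_Z)$ maps
$\mathcal E\times C$ into $\Omega\times(0,1)^Z$. It consists of the
one-to-one map $g\mapsto g_1$ followed by an exchange of coordinates.
For fixed $v_0,\dots,v_m$ it is affine and multiplies volume by
$2^{|A|}\ge2^m$. Therefore $2^m\vol\mathcal E\,\vol C\le\vol\Omega$.
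Since $D+\Delta\ge2$, this gives
\[
\Prob\{\mathcal E\}\le2^{-m}N^{6(D+\Delta)}\le2N^{-4(D+\Delta)}
\le N^{-7}\enspace.
\]
There are at most $7N^2\lg N\le N^5$ choices of $x$, $z$, and the
window. So with probability at least $1-2N^{-2}\ge1-1/N$, all values
are at least $\delta$ and no descent has more than $m$ points in any
window. Each descent then visits at most $70(D+\Delta)\lg^2N$ points
and requires at most $1+70\Delta(D+\Delta)\lg^2N\le K$
evaluations.\qed
\end{proof}

\begin{corollary}\label{time:cor}
For any connected neighborhood relation and any minima-uniform
distribution with $k=\E\{|L(f)|\}$,
\begin{equation}
\frac{k}{4(\Delta+1)^2}\le\E\{\Tm\}\le Kk+1\enspace.
\end{equation}
\end{corollary}
\begin{proof}
We have $\Tm\le KR$ on the event of theorem \ref{length:thm}, and
$\Tm\le N$ always. With (\ref{restart:eq}) this gives the upper bound.
A descent that evaluates the optimum also ends there. So $\Tm$ is at
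least the number of distinct points among the first $R$ starting points.
Given $f$, this number has mean $(N+1)/(|U_1|+1)\ge N/(2|U_1|)$, and
(\ref{restart:eq}) gives the lower bound.\qed
\end{proof}

\begin{example}
Averaged over all injective functions on $\{0,1\}^\ell$ with at most $k$
local minima, MSD finds the optimum within $142\,k\ell^4+1$ evaluations,
while random search needs $(2^\ell+1)/2$. The gain is exponential even
if $2^{0.99\ell}$ local minima are allowed. No such statement holds in
the worst case. Lowering one unknown point of a fixed unimodal function
below all others leaves at most two local minima, and finding this point
takes $(2^\ell+1)/2$ evaluations on average.
\end{example}

\begin{example}
In general, no algorithm can avoid the factor $k$. Take $k$ copies of a
complete binary tree of positive depth and let $L$ be the set of their
roots. Connect the left children of the roots by a balanced binary tree.
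Then $\Delta\le6$ and $K=O(\lg^3N)$. The added edges join neighbors of
$L$ and thus have no influence on membership in $F_L$. So $F_L$ is
invariant under permutations of the copies. Even if one evaluation
reveals a whole copy, theorem \ref{nfl:thm} shows that every algorithm
needs $(k+1)/2$ evaluations on average.
\end{example}

\section{An NFL-theorem Relative to Steepest Descent}\label{nfl:sec}

So far MSD has been measured against the number of local minima. A
particular distribution may be much easier than this number suggests.
An algorithm designed for it could know where the local minima are and
which of them are promising, and it could exploit correlations between
distant points. The following theorem limits the value of all such
knowledge. Its bound depends neither on the distribution nor on the size
or structure of the search space.

\begin{theorem}[NFL relative to steepest descent]\label{main:thm}
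For any neighborhood relation, any minima-uniform distribution, any
algorithm $a$, and any positive integers $q$ and $r$,
\begin{equation}\label{main:eq}
\Prob\{T_a\le q\ \wedge\ R>r\}\le2\sqrt{q/r}\enspace,
\end{equation}
where $a$ and MSD are applied to the same target function.
\end{theorem}

Let $f$ be uniform on $F_L$, so that its values are ranks. Let $w$ be
the rank of the best neighbor of the optimum, with $w=\infty$ if the
optimum has no neighbor. We show that if $w$ is large, the optimum is
hidden from every algorithm, and that if $w$ is small, its basin is
unlikely to be small.

\begin{lemma}\label{hidden:lem}
For any algorithm $a$ and any $m\in\{1,\dots,N\}$,
\begin{equation}
\Prob\{T_a\le q\ \wedge\ w>m\}\le q/m\enspace.
\end{equation}
\end{lemma}
\begin{proof}
Let $A$ be the set of the $m$ best points, and let $I$ be the set of
points of $A$ without a neighbor in $A$. Then $w>m$ iff the optimum lies
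in $I$. Condition on $A$, on the values outside $A$, and on the relative
order of $A\setminus I$. All orderings of $\X$ consistent with these
data compare each pair of neighbors in the same way, so all of them lie
in $F_L$. They correspond bijectively to the injections
$I\to\{1,\dots,m\}$. Thus $f|_I$ is a uniformly random injection, and
the optimum lies in $I$ with probability $|I|/m$.

Suppose that it does, and condition further on all values outside $I$.
Now $f|_I$ is a uniformly random bijection onto a fixed set of values,
and $a$ induces an algorithm on the search space $I$. By theorem
\ref{nfl:thm}, the optimum is among the first $q$ points evaluated in
$I$ with probability at most $q/|I|$. This is necessary for $T_a\le q$.
The product of the two probabilities is at most $q/m$.\qed
\end{proof}

\begin{lemma}\label{rim:lem}
For any $i\in\{2,\dots,N\}$,
\begin{equation}
\E\bigl\{\ind_{\{w=i\}}/|U_1|\bigr\}\le\frac1{N-i+1}\enspace.
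\end{equation}
\end{lemma}
\begin{proof}
Condition on the sequence $x_1,\dots,x_{i-1}$ of the $i-1$ best points.
We may assume that none of them is a neighbor of $x_1$, since otherwise
$w<i$. Put $W=\X\setminus\{x_1,\dots,x_{i-1}\}$, so that $|W|=N-i+1$.
Let $Q$ be the set of orderings of $W$ that complete this sequence to an
element of $F_L$. The conditional distribution is uniform on $Q$. The
event $w=i$ corresponds to the set $P\subseteq Q$ of orderings that
begin with a neighbor of $x_1$.

For $\pi\in P$, let $U_\pi=U_1\setminus\{x_1\}$, where $U_1$ is the
basin of $x_1$ in the completed ordering. A point lies in $U_\pi$ iff
its descent meets $\Gamma(x_1)$. Such a point has rank at least $i$, and
so
\[
\Gamma(x_1)\subseteq U_\pi\subseteq W\enspace.
\]
In particular, $U_\pi$ contains the best point of $\pi$. We verify the
hypotheses of lemma \ref{raise:lem} for $n=1$.

Let $g$ be normalized with ordering $\pi\in P$. Extend it to $\X$ by
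$g(x_j)=j-i<0$. The raised function, extended in the same way, is
$g'=g+s\ind_{U_\pi}$ with $s>0$. No point of $L$ lies in $U_\pi$ and no
value decreases, so the points of $L$ remain local minima. If
$x\notin L$ and $\sigma_g(x)\in U_\pi$, then $x\in U_\pi$. Hence every
$x\notin L$ remains worse than $\sigma_g(x)$. Thus $L$ is preserved. As
$x_1,\dots,x_{i-1}$ are still the best points, an injective $g'$ induces
an ordering in $Q$.

The smallest value of $g$ on $\Gamma(x_1)$ is $0$, so $s$ is the
smallest value of $g'$ on $\Gamma(x_1)$. Given $s$, we recover $g$ by
lemma \ref{shift:lem} with $S=L\cup\Gamma(x_1)$ and
$c=s\ind_{\Gamma(x_1)}$. Lemma \ref{raise:lem} now gives
\[
\frac1{|Q|}\sum_{\pi\in P}\frac{N-i+1}{|U_\pi|}\le1\enspace.
\]
Since $|U_\pi|<|U_1|$, averaging over $x_1,\dots,x_{i-1}$ completes the
proof.\qed
\end{proof}

\begin{proof}[of theorem \ref{main:thm}]
Let $f$ be uniform on $F_L$ and put $m=\lceil\sqrt{qr}\,\rceil$. From
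$\mathrm e^{-t}\le1/(\mathrm e\,t)$ for $t>0$ we get
\begin{equation}\label{tail:eq}
\Prob\{R>r\mid f\}=\Bigl(1-\frac{|U_1|}N\Bigr)^r
\le\frac N{\mathrm e\,r\,|U_1|}\enspace.
\end{equation}
If $m-1>N/2$, then $N<2\sqrt{qr}$, and (\ref{tail:eq}) already implies
(\ref{main:eq}). Otherwise $m\le N$, and $N/(N-i+1)\le2$ for all
$i\le m$. Using lemma \ref{hidden:lem}, inequality (\ref{tail:eq}), and
lemma \ref{rim:lem}, we obtain
\begin{align*}
\Prob\{T_a\le q\wedge R>r\}
&\le\Prob\{T_a\le q\wedge w>m\}+\sum_{i=2}^m\Prob\{w=i\wedge R>r\}\\
&\le\frac qm+\frac1{\mathrm e\,r}\sum_{i=2}^m\frac N{N-i+1}\\
&\le\frac qm+\frac{2(m-1)}{\mathrm e\,r}
\le\Bigl(1+\frac2{\mathrm e}\Bigr)\sqrt{\frac qr}\enspace,
\end{align*}
and $1+2/\mathrm e<2$.\qed
\end{proof}

\begin{corollary}\label{opt:cor}
Suppose that, for a minima-uniform distribution, some algorithm finds
the optimum within $q$ evaluations with probability $\alpha$. Let
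$\varepsilon>0$.
\begin{enumerate}
\item MSD finds the optimum within $\lceil4q/\varepsilon^2\rceil$
descents with probability at least $\alpha-\varepsilon$.
\item If the neighborhood relation is connected, MSD finds the optimum
within $K\lceil9q/\varepsilon^2\rceil$ evaluations with probability at
least $\alpha-\varepsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) is immediate from (\ref{main:eq}). For (b), let
$r=\lceil9q/\varepsilon^2\rceil$. If $r\ge N$, then $\Tm\le Kr$ always.
Otherwise $1/N\le\sqrt{q/r}$, and theorems \ref{length:thm} and
\ref{main:thm} give
$\Prob\{T_a\le q\wedge\Tm>Kr\}\le3\sqrt{q/r}\le\varepsilon$.\qed
\end{proof}

On $\{0,1\}^\ell$, therefore, MSD matches the success probability of the
best algorithm for each minima-uniform distribution up to $\varepsilon$
when its budget is larger by a factor $O(\ell^4/\varepsilon^2)$. In
particular, if any algorithm finds the optimum with polynomially many
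evaluations and with at least inverse polynomial probability, then so
does MSD.

The comparison concerns success probabilities and does not extend to
means. In example \ref{equal:ex}, let all components but one be single
points. Then $\E\{R\}=k$, because the optimum is occasionally isolated.
An algorithm that enumerates $L$, beginning with the large component,
needs at most $1+k^2/N$ evaluations on average.

Nor can the set of local minima in definition \ref{mu:def} be replaced
by the outcomes of all comparisons between neighbors.

\begin{example}
Take a path $x_0,x_1,x_2,z,y$, and let all other points form a tree
attached to $z$. Let $f$ be uniform among the orderings whose values
increase along $x_0,x_1,x_2,z$, from $y$ to $z$, and away from $z$ in the
attached tree. Then $L(f)=\{x_0,y\}$, and $f(y)$ is uniform on
$\{1,2,3,4\}$. If $f(y)\in\{2,3\}$, then $x_0$ is optimal and
$U_1=\{x_0,x_1,x_2\}$. So with probability $1/2$, a single evaluation at
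$x_0$ succeeds while MSD needs $N/3$ descents on average. For large
$N$, both (\ref{restart:eq}) and (\ref{main:eq}) fail.
\end{example}

\section{Conclusion}

A bound on the number of local minima does more than violate the
precondition of the NFL-theorems. For every minima-uniform distribution,
the mean number of local minima bounds the mean number of descents, and
on bit strings and permutations it determines the mean running time of
MSD up to polynomial factors. Beyond this gain, an NFL-result holds
again. Up to the cost of a descent and a small loss in success
probability, one fixed algorithm is as good as any algorithm tailored to
the distribution. For injective functions on these search spaces, a
superpolynomial advantage over MSD in reaching the optimum with a given
probability must therefore come from structure that the histogram and
the set of local minima do not describe.

Two questions remain open. One is the extension to functions with
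plateaus. The other is whether the right-hand side of (\ref{main:eq})
can be lowered to $O(q/r)$, which is the order attained for $r=N$ on a
search space without neighbors.

\end{document}
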